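# Choosing Balancing Weights after Seeing the Outcome Fit in High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear model, the functions to be balanced depend on the fitted outcome model, so balancing weights are not blind to the outcomes. This paper asks how far inference can be distorted by an analyst who sees the lasso fit and then picks any weights that pass a balance check. For binary outcomes and sparsity almost $\sqrt n/\log p$, we determine all possible limit laws of the $t$ statistic when the fit is disclosed with vanishing noise. The largest limiting probability of exceeding $z$ is exactly $1-\Phi(z)+e^{-z^2/2}/4$. Replacing 1.96 by 2.36 therefore protects a 95% interval against every such choice, and no correction is needed when the standard error is stable. The result uses no sample splitting, propensity model or support recovery. It does depend on fitting the likelihood. With other pilots of the same convergence rate, even a prespecified balancing program is guaranteed only up to sparsity about $n^{1/3}$, and beyond that its coverage can tend to zero.

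**Keywords:** Balancing weights, High-dimensional models, Specification search, Treatment effects.

## 1. Introduction

A standard rule for observational studies is to settle on weights before looking at outcomes (Rubin, 2008). Residual balancing in a generalized linear model (GLM) breaks this rule, because the functions to be balanced involve the outcome coefficients. This paper measures the cost of breaking it.

### 1.1. Motivation

Kong (2025) estimates the average treatment effect on the treated (ATET) in two steps. A lasso fit $b$ is computed from the controls. Its residuals are then reweighted so that $g'(X^\top b)X$ is approximately balanced, where $g$ is the link. The theory uses separate subsamples for the two steps. The recommended implementation uses one sample, and data-driven tuning is left for future work.

A reader of such a study can check that the weights are balanced, but cannot check how they were picked among the many that are. *If an analyst sees the fitted model and may then choose any balanced weights, how wrong can the reported $t$ statistic be?*

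For illustration, suppose the only covariate is an intercept. The fit reveals the mean of the $n$ control outcomes; call its standardized error $Z_1$. Equal weights on the first $\rho^2n$ controls are exactly balanced for any $\rho\in(0,1]$. They give a statistic close to
$$\rho Z_1+\sqrt{1-\rho^2}\,Z_2,$$
where $Z_2$ is an independent standard normal variable. By choosing $\rho$ after seeing $Z_1$, the analyst can raise a one-sided rejection rate from 2.5% to about 6.2%.

A fit with many nonzero coefficients reveals much more than one mean, so one would expect a much larger distortion. We show that this example is already the worst case.

### 1.2. Contributions and Related Work

Our main result covers every measurable choice of weights that passes three observable checks. It identifies the possible limit laws of the $t$ statistic and gives a sharp tail bound that does not depend on the dimension or the sparsity. In particular, it gives valid inference when the bias–variance tuning parameter is selected from the fitted model.

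Our second result shows that accuracy of the pilot does not explain this protection. On the full sample, Kong's program is valid almost up to sparsity $n^{1/2}$ with the penalized likelihood pilot. Over all pilots with the same error rate, the sharp exponent is $1/3$.

The paper relates to three literatures. The first is debiasing by balancing. In the linear model of Athey, Imbens and Wager (2018), the weights do not involve outcomes. For nonlinear links, Hirshberg and Wager (2018), Cai, Guo and Ma (2023), Kong (2025), Liang and Tan (2025) and Meza (2025) use splitting or cross-fitting. Van de Geer et al. (2014) avoid splitting by assuming a sparse inverse information matrix. Guo et al. (2021) avoid it by using a projection direction that does not depend on the pilot. Each of these results concerns a specified construction of the weights.

The second is inference after data-dependent choices. Berk et al. (2013) protect against arbitrary model selection with critical values that grow with the dimension. Tian and Taylor (2018) randomize and then condition on a known selection rule. Our tail bound is the one that Proschan and Hunsberger (1995) found for clinical trials whose sample size is changed after an interim analysis. The formula is theirs. What is new is the reduction of high-dimensional weight selection to their two-dimensional problem.

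The third supplies tools. The underlying orthogonality is that of Hausman (1978). Our local limit theorem uses exponential tilting in dimension $o(\sqrt n)$, as in Portnoy (1986), and bounds a Fourier integral by the Brascamp–Lieb inequality, as in Ball (1989). We also confine the lasso to a nonrandom set of coordinates. Javanmard and Montanari (2013) obtain such a set under an irrepresentability condition, which we do not assume. That step combines the Lipschitz property used by Bellec and Tsybakov (2017), the counting argument of Belloni and Chernozhukov (2013), and the witness construction of Wainwright (2009).

### 1.3. Organization and Notations

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\Phi$ for the standard normal distribution function. Throughout, $\log p$ stands for $\log\max(p,n)$ and $\eta=\sqrt{\log p/n}$. The constant $K$ is fixed, while $c$ and $C$ are positive constants that may change between lines. Distributions may depend on $n$.

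## 2. Outcome-informed balancing under a high-dimensional GLM

### 2.1. Problem Formulation

We condition on treatment status. There are $n$ controls, indexed by $i\le n$, and $n_t$ treated units, with $K^{-1}\le n_t/n\le K$. Units are independent, and identically distributed within each group. Outcomes are binary. The covariates $X_i\in\mathbb R^p$ have law $P_0$ among controls and $P_1$ among the treated, and $\mathbf X$ denotes all covariates. Put $V=g(1-g)$.

**Assumption 2.1.** For controls, $Y_i\mid X_i\sim\mathrm{Bernoulli}(g(X_i^\top\beta))$, where $\|\beta\|_0\le k$ and $1\le k\le p$. The known link $g:\mathbb R\to(0,1)$ has three continuous derivatives. Both $g$ and $1-g$ are log-concave, and $g'^2/V$, $|g''|$ and $|g'''|$ are at most $K$.

**Assumption 2.2.** For every unit vector $u$, the sub-Gaussian norm of $X^\top u$ is at most $K$ in both groups, and $E_{P_0}[\{g'(X^\top\beta)X^\top u\}^2]\ge1/K$.

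**Assumption 2.3.** We have $\log p\le n^{1/4}$. There is a sequence $L\ge\log n$ such that $\min_{i\le n}V(X_i^\top\beta)\ge1/L$ with probability tending to one, and
$$L^A\,k\log p/\sqrt n\to0\quad\text{for every fixed }A .$$

**Example 2.1.** The logistic and probit links satisfy Assumption 2.1. If the index $X_i^\top\beta$ is bounded, one can take $L=\log n$. For the logistic link with $\|\beta\|\le K$, one can take $L=\exp(C\sqrt{\log n})$. In both cases the displayed condition holds if $k\log p\le n^{1/2-c}$.

Under unconfoundedness the ATET is $\tau=\mu_t-\mu_c$. Here $\mu_t=E[\bar Y_t\mid\mathbf X]$, with $\bar Y_t$ the mean treated outcome, and
$$\mu_c=\mu(\beta),\qquad \mu(b)=\frac1{n_t}\sum_{\text{treated}}g(X_i^\top b).$$

### 2.2. Estimation Procedure

Let $\phi_i(b)=g'(X_i^\top b)X_i$ and $\xi(b)=\nabla\mu(b)$. For weights $\gamma\in\mathbb R^n$, define the imbalance and the variance by
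$$I_b(\gamma)=\Big\|\xi(b)-\sum_{i\le n}\gamma_i\phi_i(b)\Big\|_\infty,\qquad v_b(\gamma)=\sum_{i\le n}\gamma_i^2V(X_i^\top b).$$
We call $\gamma$ *admissible at $b$* if
$$I_b(\gamma)\le L\eta,\qquad\|\gamma\|_\infty\le L/n,\qquad\|\gamma\|^2\ge1/(Ln).\tag{2.1}$$
The last condition is automatic when the weights sum to one.

**Algorithm 1.**

*Step 1.* Let $\hat\beta$ minimize $\ell(b)+\lambda\|b\|_1$, where $\ell$ is the average negative log-likelihood of all controls. The penalty is nonrandom and satisfies $C_0\eta\le\lambda\le C_1\eta$, with $C_0$ sufficiently large depending on $K$.

*Step 2.* Put $\varpi=1/(\sqrt n\log n)$. Add independent $N(0,\varpi^2)$ noise to each entry of $\hat\beta$, and set to zero all resulting entries of absolute value at most $2\varpi\sqrt{\log p}$. Call the result $b$.

*Step 3.* Choose $\gamma$ as any measurable function of $b$, $\mathbf X$, the treated outcomes and independent randomization.

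*Step 4.* Report $\hat v=v_b(\gamma)$ and
$$\hat\mu_c=\mu(b)+\sum_{i\le n}\gamma_i\{Y_i-g(X_i^\top b)\},\qquad\hat\tau=\bar Y_t-\hat\mu_c .\tag{2.2}$$

We study $t=(\hat\mu_c-\mu_c)/\sqrt{\hat v}$. One choice in Step 3 is Kong's program,
$$\gamma(b)=\arg\min\Big\{(1-\zeta)v_b(\gamma)+\zeta I_b(\gamma)^2:\ \sum_i\gamma_i=1,\ 0\le\gamma_i\le\frac{\log n}{n}\Big\}.\tag{2.3}$$

**Remark 2.1.** The noise in Step 2 is of smaller order than a standard error. Its purpose is to erase remote decimal places. In a logistic model with one continuous covariate, an exact nonzero $\hat\beta$ determines $\sum_iX_iY_i$, and hence almost surely every outcome. An arbitrary rule could read them all off. Theorem 3.3 shows that the fixed program (2.3) needs no noise.

**Remark 2.2.** In Step 3 the analyst sees the control outcomes only through $b$. Computing (2.2) for several weight vectors and reporting the most favourable one is not covered.

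### 2.3. Comparison with Different Methods

Sample splitting makes the weights independent of the residuals they multiply. Without splitting, the usual tool is a bound that holds uniformly over possible fits. A fit with $k$ free coordinates can index exponentially many weight vectors, so such a bound diverges with $k$.

We use the balance condition instead. Write $\varepsilon_i=Y_i-g(X_i^\top\beta)$. For fixed weights,
$$\operatorname{Cov}\big(\gamma^\top\varepsilon,\,-n\nabla\ell(\beta)\mid\mathbf X\big)=\sum_{i\le n}\gamma_i\phi_i(\beta).\tag{2.4}$$
Balancing the link-derivative-weighted covariates therefore fixes the covariance between the estimator and the score, whatever the link. Informally, all balanced estimators share the component that a likelihood fit can reveal, and differ only in components that it does not reveal. The proofs turn this statement about covariances into one about conditional distributions.

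## 3. Theoretical Properties

### 3.1. Inference with Arbitrary Balancing Weights

Let $\mathcal M$ be the set of laws of
$$\rho Z_1+\sqrt{1-\rho^2}\,Z_2,$$
where $Z_1$ and $Z_2$ are standard normal, $\rho\in[0,1]$ is random, and $Z_2$ is independent of $(\rho,Z_1)$. The dependence between $\rho$ and $Z_1$ is unrestricted. For $z>0$, put
$$\bar\alpha(z)=1-\Phi(z)+\tfrac14e^{-z^2/2}.$$
We call the standard error *stable* if $\hat v/v_*\to1$ in probability for some function $v_*$ of $\mathbf X$, which may depend on unknown parameters.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and let the weights in Algorithm 1 be admissible at $b$ with probability tending to one.*

*(a) The bounded Lipschitz distance from the conditional law of $t$ given $\mathbf X$ to the set $\mathcal M$ tends to zero in probability. For either sign and every $z>0$,*
$$\limsup_n P(\pm t\ge z)\le\bar\alpha(z).$$

*(b) If the standard error is stable, then $t\to N(0,1)$ in distribution.*

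*(c) There is a design satisfying the assumptions in which every law in $\mathcal M$ is the limit law of $t$ for some rule. Its weights have zero imbalance and obey the constraints in (2.3). For each $z$, one such rule has $P(t\ge z)\to\bar\alpha(z)$.*

The weights need not converge, solve an optimization problem, or depend continuously on the fit. Parts (a) and (b) also hold, with the same proof, for a linear contrast $\mu(b)=\xi^\top b$.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, let $\hat v_t=\bar Y_t(1-\bar Y_t)/n_t$. For either sign and every $z>0$,*
$$\limsup_nP\Big(\pm\frac{\hat\tau-\tau}{\sqrt{\hat v+\hat v_t}}\ge z\Big)\le\bar\alpha(z).$$
*If the standard error is stable, $\bar\alpha(z)$ can be replaced by $1-\Phi(z)$.*

Since $\bar\alpha(1.96)<0.062$, the usual 95% interval has limiting coverage above 87% however the weights are chosen. Since $\bar\alpha(2.36)<0.025$, the interval
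$$\hat\tau\pm2.36\sqrt{\hat v+\hat v_t}$$
has limiting coverage at least 95%. It is about 20% longer than the usual one.

### 3.2. The Role of the Pilot Estimator

The results above assume that admissible weights have been found. The next condition ensures that (2.3) finds them.

**Assumption 3.1.** We have $K^{-1}\le dP_1/dP_0\le K$, and $\operatorname{Var}_{P_0}\{g'(X^\top\beta)X^\top u\}\ge1/K$ for every unit vector $u$.

For a fixed constant $M$, taken as large as needed, let
$$\mathcal B=\{b:\ \|b\|_0\le Mk,\ \|b-\beta\|\le M\sqrt{k\log p/n}\}.$$

**Lemma 3.1.** *Under Assumptions 2.1–2.3 and 3.1, the following hold with probability tending to one, uniformly over $\zeta\in[K^{-1},1-K^{-1}]$ and $b,b'\in\mathcal B$. The solution $\gamma(b)$ of (2.3) is admissible at $b$,*
$$n\|\gamma(b)-\gamma(b')\|^2\le L^C\|b-b'\|\log p,\tag{3.1}$$
*and $v_b(\gamma(b))/v_\beta(\gamma(\beta))=1+o(1)$.*

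The fit from Step 2 lies in $\mathcal B$ with probability tending to one. Theorems 3.1 and 3.2 therefore cover (2.3) with any rule that selects $\zeta$ in this range from the information in Step 3.

With sample splitting, only the error bound of the pilot matters. This is no longer so on the full sample.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 and 3.1 hold and fix $\zeta\in(0,1)$. Compute $t$ from (2.2) and (2.3), using a pilot $b$ obtained from the same sample with no added noise.*

*(a) If $b=\hat\beta$, then $t\to N(0,1)$ in distribution.*

*(b) The same holds for any pilot with $P(b\in\mathcal B)\to1$, provided $L^Ak^3(\log p)^5/n\to0$ for every fixed $A$.*

*(c) For each $\alpha\in(1/3,1/2)$, there is a logistic design satisfying the assumptions, with $p=k=\lfloor n^\alpha\rfloor$, in which the pilot*
$$b=\hat\beta+\Big\{\sum_{i\le n}g'(X_i^\top\hat\beta)S_iX_i^\top\Big\}^{-1}\sum_{i\le n}S_i\{Y_i-g(X_i^\top\hat\beta)\},\qquad S_i=\operatorname{sign}(X_i),\tag{3.2}$$
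*satisfies $\|b-\beta\|=O_p(\sqrt{k/n})$, and yet $t\to+\infty$ in probability.*

The pilot (3.2) is an ordinary one-step moment estimator that uses the signs of the covariates as instruments. Part (c) involves no specification search. In the same design, the same program is valid with the lasso pilot, by part (a).

## 4. Conclusion

Balance removes regularization bias, and it also limits what an analyst can gain from seeing a likelihood fit. The remaining freedom is to choose the standard error in light of one normal variable. Its worst-case cost is known exactly and does not grow with the dimension. A pilot that does not fit the likelihood can lose this protection entirely.

The results are asymptotic. Our sparsity condition is slightly stronger than the condition $k\log p\log n=o(\sqrt n)$ of Kong (2025). The analysis also requires a sufficiently large nonrandom lasso penalty, so cross-validated penalties are not covered.

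## References

Athey, S., G. W. Imbens and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society B* 80, 597–623.

Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376, 251–260.

Bellec, P. C. and A. B. Tsybakov (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer.

Belloni, A. and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Cai, T. T., Z. Guo and R. Ma (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *Journal of the American Statistical Association* 118, 1319–1332.

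Guo, Z., P. Rakshit, D. S. Herman and J. Chen (2021). Inference for the case probability in high-dimensional logistic regression. *Journal of Machine Learning Research* 22.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Hirshberg, D. A. and S. Wager (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

Javanmard, A. and A. Montanari (2013). Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355.

Kong, J. (2025). Causal inference in high-dimensional generalized linear models with binary outcomes. arXiv:2510.16669.

Liang, L. and Z. Tan (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

Meza, I. (2025). Residual balancing for non-linear outcome models in high dimensions. arXiv:2511.00324.

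Portnoy, S. (1986). On the central limit theorem in $R^p$ when $p\to\infty$. *Probability Theory and Related Fields* 73, 571–583.

Proschan, M. A. and S. A. Hunsberger (1995). Designed extension of studies based on conditional power. *Biometrics* 51, 1315–1324.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* 2, 808–840.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.

van de Geer, S., P. Bühlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42, 1166–1202.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

## Appendix A: Proofs of Results

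Put $s=k\log p$, $r=\sqrt{s/n}$ and $[u]=\|u\|+\eta\|u\|_1$. If $u$ has $O(k)$ nonzero entries, then $[u]\le2\|u\|$ for large $n$. We write $x\preceq y$ if $x\le L^Cy$ for large $n$. By Assumption 2.3, any nonnegative quantity $\preceq s/\sqrt n$ tends to zero. "With high probability" means with probability tending to one.

Let $V_i=V(X_i^\top\beta)$ and $e_i=\varepsilon_i/\sqrt{V_i}$. Let $B$ be the $n\times p$ matrix with rows $\phi_i(\beta)^\top/\sqrt{V_i}$, and put $H=B^\top B/n$. Then $\nabla\ell(\beta)=-B^\top e/n$.

We begin with three lemmas, concerning the design, the score and the lasso.

**Lemma A.1.** *The following hold with high probability.*

*(a) With $i$ ranging over both groups, $\max_{i,j}|X_{ij}|\le C\sqrt{\log p}$, and $n^{-1}\sum_i(X_i^\top u)^2\le C[u]^2$ for all $u$. If $\|u\|_0\le3Mk$, then $n^{-1}\sum_i(X_i^\top u)^4\preceq\|u\|^4$.*

*(b) For all $u$ and all $b\in\mathcal B$,*
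$$c[u]\le\frac1n\sum_{i\le n}|\phi_i(b)^\top u|+\eta\|u\|_1 .$$
*Under Assumption 3.1, this remains true with $|\phi_i(b)^\top u-x|$ in the sum, for every $x\in\mathbb R$.*

**Proof.** (a) Fix a set $J$ of units. Exponential moments and a net show that, with probability at least $1-e^{-x}$, all $l$-sparse unit vectors satisfy
$$\sum_{i\in J}(X_i^\top u)^2\le C(|J|+l\log p+x).$$
Take $J$ to be all units and $l=\min(p,\lceil\eta^{-2}\rceil)$. Splitting a general $u$ into blocks of $l$ entries in decreasing order of magnitude gives the second-moment bound.

A union bound over $J$ gives the bound $C(|J|\log n+l\log p)$ for all $J$ at once. The case $|J|=l=1$ bounds the entries. For a $3Mk$-sparse unit vector, let $J$ be the set where $(X_i^\top u)^2>2C\log n$. Then $\sum_J(X_i^\top u)^2=O(s)$. The sum of fourth powers is therefore $O(n\log n+s^2)$.

(b) For $i\le n/2$, let $\psi_i=\phi_i(\beta)$ in the first case and $\psi_i=\phi_{2i}(\beta)-\phi_{2i-1}(\beta)$ in the second. In either case the sum in (b), at $b=\beta$, is at least $\sum_i|\psi_i^\top u|$. The Paley–Zygmund inequality gives $E\min(|\psi_i^\top u|,1)\ge c_1>0$ for unit vectors $u$.

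Consider unit vectors with $\eta\|u\|_1\le c_2$. By symmetrization and contraction, the expected uniform deviation of the average of $\min(|\psi_i^\top u|,1)$ from its mean is at most $Cc_2$. For small $c_2$, the bounded differences inequality shows that all these averages exceed $c_1/2$ with high probability. Every other unit vector has $\eta\|u\|_1>c_2$. This proves the claim at $\beta$. By (a), moving to $b\in\mathcal B$ changes the right side by at most $CMr[u]=o([u])$. ∎

We now fix an arbitrary sequence of designs for which Lemma A.1 holds and $\min_iV_i\ge1/L$. We also require that the rule's admissibility, and its stability when assumed, hold in conditional probability. These requirements can be met on events of probability tending to one. Probabilities are conditional on the design unless the design itself is being analysed.

For $b\in\mathcal B$ we have $\max_i|X_i^\top(b-\beta)|\le Cs/\sqrt n$, so $V(X_i^\top b)\ge1/(2L)$ for all controls. Write $y_b(\gamma)=\xi(b)-\sum_i\gamma_i\phi_i(b)$. For $b,b'$ with $O(k)$ nonzero entries, the Cauchy–Schwarz inequality gives
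$$\begin{aligned}|u^\top\{y_b(\gamma)-y_{b'}(\gamma)\}|&\le C(1+n\|\gamma\|_\infty)\|b-b'\|\,[u],\\ |v_b(\gamma)-v_{b'}(\gamma)|&\le Cn\|\gamma\|_\infty^2\|b-b'\|.\end{aligned}\tag{A.1}$$
Lemma A.1 also gives, with constants not depending on $M$,
$$c\|u\|-\eta\|u\|_1\le(u^\top Hu)^{1/2}\le C[u].\tag{A.2}$$

**Lemma A.2.** *Let $Q$ be a nonrandom $n\times m$ matrix with orthonormal columns and rows $q_i^\top$. Suppose $\|q_i\|^2\le h$ and $L^Amh\to0$ for every $A$. Put*
$$\sigma^2=L^3h,\qquad\tilde e=\sqrt{1-\sigma^2}\,e+\sigma e^*,\qquad W=Q^\top\tilde e,$$
*where $e^*\sim N(0,I_n)$. Let $w\sim N(0,I_m)$, let $Z\sim N(0,1)$, and let $\Xi$ be any random element. Take $e,e^*,w,Z,\Xi$ to be independent.*

*(a) The total variation distance between $W$ and $w$ tends to zero.*

*(b) Let $\chi$ and $d$ be measurable functions with values in $\mathbb R$ and $\mathbb R^n$. Suppose that $\chi(w,\Xi)$ is tight, and that $Q^\top d=0$, $\|d\|\le1$ and $\|d\|_\infty\le\sqrt h$ everywhere. Then the bounded Lipschitz distance between the laws of*
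$$\chi(W,\Xi)+d(W,\Xi)^\top e\qquad\text{and}\qquad\chi(w,\Xi)+\|d(w,\Xi)\|Z$$
*tends to zero.*

**Proof.** We use the geometric Brascamp–Lieb inequality (Ball, 1989) in its Gaussian form. Let $a_i$ be nonzero vectors with $\sum_ia_ia_i^\top\le I$, put $c_i=\|a_i\|^2$, and let $N$ be a standard Gaussian vector. Then, for nonnegative measurable $F_i$,
$$E\prod_iF_i(a_i^\top N)\le\prod_i\big\{EF_i(a_i^\top N)^{1/c_i}\big\}^{c_i}.\tag{A.3}$$
The usual statement has $\sum_ia_ia_i^\top=I$. The form above follows by adding vectors with $F_i=1$.

**(1) Inversion.** Let $R_i(z)=e^{-z^2/2}Ee^{z\tilde e_i}$ for complex $z$. The Bernoulli part of $\tilde e_i$ is centred, is bounded by $\sqrt L$, and has variance at most one. Its cumulant generating function is therefore analytic and $O(1/L)$ on $|z|\le L^{-1/2}$. By Cauchy's estimates, on the disc of half that radius,
$$\log R_i(z)=\kappa_iz^3/6+O(L|z|^4),\qquad|\kappa_i|\le\sqrt L,\tag{A.4}$$
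and this expansion may be differentiated twice.

Fix $d$ with $Q^\top d=0$. Let $f_d$ be the density of the complex measure $E[e^{\mathrm id^\top\tilde e};W\in\cdot\,]$. It is a finite linear combination of Gaussian densities, jointly continuous in $d$ and its argument. Moreover, $f_0$ is the density of $W$ and $|f_d|\le f_0$.

Apply Fourier inversion to $x\mapsto e^{w^\top x}f_d(x)$ at $x=w$. Since $Q^\top Q=I$ and $Q^\top d=0$, this gives
$$f_d(w)=\varphi_m(w)\,e^{-\|d\|^2/2}\,E_U\prod_iR_i(z_i+\mathrm id_i),\qquad z_i=q_i^\top(w+\mathrm iU),\tag{A.5}$$
where $U\sim N(0,I_m)$ has density $\varphi_m$.

Now let $d=d(w,\Xi)$, let $U_0$ be a further independent standard normal variable, and put $\mathcal R=\prod_iR_i(z_i+\mathrm id_iU_0)$. We claim that
$$\mathcal E:=E_{U,U_0}|\mathcal R-1|\to0\quad\text{in probability.}\tag{A.6}$$

**(2) Convergence of $\mathcal R$ in probability.** We have $E\sum_i|z_i|^4=8\sum_i\|q_i\|^4\le8mh$. Hence (A.4) applies to every factor with high probability, and its remainders sum to $o_p(1)$.

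The polynomial $\sum_i\kappa_iz_i^3$ is odd in $(w,U)$, so it has mean zero. By the Gaussian Poincaré inequality, its variance is at most $CL\,E\sum_i|z_i|^4\to0$. Finally,
$$\sum_i|(z_i+\mathrm id_iU_0)^3-z_i^3|\le C|U_0|\Big(\sum_i|z_i|^4\Big)^{1/2}+C|U_0|^3\sqrt h,$$
which is $o_p(1)$ even after multiplication by $\sqrt L$. Thus $\mathcal R\to1$ in probability. The same argument gives $\sum_i\log R_i(\theta_i)=o_p(1)$, where $\theta_i=q_i^\top w$.

**(3) The mean of $|\mathcal R|$.** Condition on $(w,\Xi)$ with $\max_i|\theta_i|\le1/L$, which holds with high probability. Apply (A.3) with $a_i=(q_i,d_i)$ and $F_i(x)=|R_i(\theta_i+\mathrm ix)|$. Here $c_i=\|q_i\|^2+d_i^2\le2h$, and factors with $c_i=0$ equal one.

Let $\hat f_i$ be the characteristic function of $\tilde e_i$ after exponential tilting by $\theta_i$. Then $F_i(x)=R_i(\theta_i)|\hat f_i(x)|e^{x^2/2}$, so
$$E_{U,U_0}|\mathcal R|\le\prod_iR_i(\theta_i)\,D_i^{c_i},\qquad D_i=\frac1{\sqrt{2\pi c_i}}\int|\hat f_i(x)|^{1/c_i}dx .$$

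Up to a shift, the tilted variable is $\varrho_i$ times a Bernoulli variable of some variance $\bar V_i$, plus independent $N(0,\sigma^2)$ noise. Here $\varrho_i^2=(1-\sigma^2)/V_i\le L$. By (A.4), its variance is
$$\nu_i=\bar V_i\varrho_i^2+\sigma^2=1+\kappa_i\theta_i+O(L\theta_i^2).$$
Also $|\hat f_i|\le e^{-\Psi_i}$, where $\Psi_i(x)=2\bar V_i\sin^2(\varrho_ix/2)+\sigma^2x^2/2$.

On $|x|\le\pi/\varrho_i$ we have $\Psi_i(x)\ge x^2/10$ and $0\le\nu_ix^2/2-\Psi_i(x)\le Lx^4$. Therefore
$$e^{-\Psi_i(x)/c_i}\le e^{-\nu_ix^2/(2c_i)}+(Lx^4/c_i)\,e^{-x^2/(10c_i)},$$
and this range contributes at most $\nu_i^{-1/2}+CLc_i$ to $D_i$. On the remaining range we use $\Psi_i(x)\ge\sigma^2x^2/2$. Its contribution is at most $\sigma^{-1}e^{-L^2}\le h$, because $h\ge1/n$ and $L\ge\log n$. Consequently,
$$\log E_{U,U_0}|\mathcal R|\le\sum_i\log R_i(\theta_i)-\frac12\sum_ic_i\kappa_i\theta_i+CL\sum_ic_i(\theta_i^2+h).$$

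The first sum is $o_p(1)$ by (2), and the last term is $O_p(Lmh)$. In the middle sum, $\sum_i\|q_i\|^2\kappa_i\theta_i$ is centred with variance at most $Lmh$, and $|\sum_id_i^2\kappa_i\theta_i|\le\sqrt L\max_i|\theta_i|=o_p(1)$. Hence $E_{U,U_0}|\mathcal R|\le1+o_p(1)$. The inequality
$$|\mathcal R-1|\le|\mathcal R|-1+2\min(|\mathcal R-1|,1)$$
and (2) now give (A.6).

**(4) Conclusion.** With $d=0$, (A.5) and (A.6) give $f_0(w)/\varphi_m(w)\to1$ in probability. Scheffé's argument proves (a).

For (b), the characteristic function of $\chi+d^\top\tilde e$ at $x$ is $E_\Xi\int e^{\mathrm ix\chi}f_{xd}(w)\,dw$. Use (A.5) where $\mathcal E$ is small. Elsewhere use $|f_{xd}|\le f_0$ and part (a). The difference from the characteristic function of $\chi+\|d\|Z$ then tends to zero in $L^1$ of the standard Gaussian measure. Along a subsequence it tends to zero almost everywhere, and the tight comparison laws converge weakly. Almost everywhere convergence to a characteristic function implies weak convergence. This proves (b) with $\tilde e$ in place of $e$.

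Taking $\chi=0$ shows that $d^\top\tilde e$ is tight. Also $d^\top e^*=O_p(1)$, because $(I-QQ^\top)e^*$ is independent of $(W,\Xi)$. Hence $d^\top e-d^\top\tilde e=o_p(1)$. ∎

**Lemma A.3.** *There is a set $T$ of $m\le Ck$ coordinates, containing the support of $\beta$ and not depending on the outcomes, with the following properties. Lemma A.2 applies with $Q=B_T(B_T^\top B_T)^{-1/2}$ and $h=L^5s/n$. There is a function $\tilde\beta$ of $W$ such that, with high probability, $\hat\beta$ and $\tilde\beta$ are supported on $T$, lie within $Cr$ of $\beta$, and satisfy*
$$\|\hat\beta-\tilde\beta\|\preceq s/n .$$

**Proof. (1) A Gaussian lasso defines $T$.** Let $S$ be a set of size $k$ containing the support of $\beta$. For $z\in\mathbb R^n$, let $\Delta(z)$ minimize
$$G_z(\Delta)=\tfrac12\Delta^\top H\Delta-\Delta^\top B^\top z/n+\lambda\|\beta+\Delta\|_1 .$$
The map $z\mapsto B\Delta(z)$ is a proximal map, so it is 1-Lipschitz. By (A.2), each coordinate of $H\Delta(z)$ is $Cn^{-1/2}$-Lipschitz.

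Take $z\sim N(0,I_n)$. If $C_0$ is large, Gaussian concentration gives, with high probability,
$$\|B^\top z/n\|_\infty\le\lambda/8,\qquad\|H\Delta(z)-EH\Delta(z)\|_\infty\le\lambda/8 .\tag{A.7}$$
Define
$$T=S\cup\{j:|E(H\Delta(z))_j|\ge\lambda/2\}.$$
On (A.7), every $j\notin T$ has $|(H\Delta)_j|\le5\lambda/8$. The optimality conditions then force $\Delta_j=0$.

On the same event, $G_z(\Delta)\le G_z(0)$ gives $\|\Delta\|_1\le3\sqrt k\|\Delta\|$ and $\Delta^\top H\Delta\le3\lambda\sqrt k\|\Delta\|$. By (A.2), both $\|\Delta\|$ and $(\Delta^\top H\Delta)^{1/2}$ are at most $C\lambda\sqrt k$. For any $J\subset T\setminus S$ with $|J|\le\eta^{-2}$, it follows that
$$\tfrac38\lambda\sqrt{|J|}\le\|(H\Delta)_J\|\le C(\Delta^\top H\Delta)^{1/2}\le C\lambda\sqrt k .$$
Since $k=o(\eta^{-2})$, we conclude that $m\le Ck$. By (A.2), the eigenvalues of $H_{TT}$ lie in $[c,C]$. Hence $\|q_i\|^2\le Cs/n$, and Lemma A.2 applies.

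**(2) Transfer to $W$.** The minimizer of $G_z$ among vectors supported on $T$ is unique and depends only on $Q^\top z$. Let $\tilde\Delta$ be this minimizer at $z=\tilde e$, and put $\tilde\beta=\beta+\tilde\Delta$. By (1) and Lemma A.2(a), with high probability,
$$\|\tilde\Delta\|\le Cr,\qquad\max_{j\notin T}|(H\tilde\Delta)_j|\le5\lambda/8 .\tag{A.8}$$

**(3) Comparison with the likelihood.** Write $\nabla\ell(\beta+\Delta)=-B^\top e/n+H\Delta+\mathrm{Rem}(\Delta)$. We have
$$\nabla^2\ell(\beta)-H=-\frac1n\sum_i\varepsilon_i\,(g'/V)'(X_i^\top\beta)\,X_iX_i^\top .$$
Hoeffding's inequality, the fourth-moment bound and a net show that the restriction of this matrix to $T\cup\{j\}$ has norm $\preceq r$, simultaneously for all $j$, with high probability. The third derivatives of the individual losses are $\preceq1$ in absolute value on $\mathcal B$. The fourth-moment bound therefore gives
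$$\max_j\|\mathrm{Rem}(\Delta)_{T\cup\{j\}}\|\preceq r^2=s/n$$
for all $\Delta$ supported on $T$ with $\|\Delta\|\le Mr$. In addition, $E\|Q^\top(e-\tilde e)\|^2\le2\sigma^2m$, so $\|B_T^\top(e-\tilde e)\|/n\preceq s/n$ with high probability.

On this ball, the penalized likelihood thus differs from $G_{\tilde e}$ by a function whose gradient has norm $\preceq s/n$. Since $G_{\tilde e}$ is strongly convex on $T$, the penalized likelihood exceeds its value at $\tilde\beta$ on a sphere of radius $\preceq s/n$ about $\tilde\beta$. By convexity, each of its minimizers $\hat\beta^T$ over vectors supported on $T$ lies inside that sphere.

Bernstein's inequality gives $\|B^\top e/n\|_\infty\le\lambda/8$ with high probability. Together with (A.8), this yields
$$|\nabla_j\ell(\hat\beta^T)|\le3\lambda/4+L^Cs/n<\lambda\qquad(j\notin T).$$
So $\hat\beta^T$ is a global minimizer, and the strict inequality forces every global minimizer to vanish outside $T$. ∎

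**Proof of Theorem 3.1.**

**(1) The bias.** Let $\gamma$ be admissible at some $b\in\mathcal B$, and put $v=v_\beta(\gamma)\ge1/(L^2n)$. By the mean value theorem, for some $\bar b$ between $b$ and $\beta$,
$$\hat\mu_c-\mu_c=\gamma^\top\varepsilon+y_{\bar b}(\gamma)^\top(b-\beta).$$
By (2.1) and (A.1), the last term is $\preceq s/n$ in absolute value, and $\hat v/v\to1$. Define the unit vector $a$ by $a_i=\gamma_i\sqrt{V_i/v}$. Uniformly over such $b$ and $\gamma$,
$$t=\{1+o(1)\}\,a^\top e+o(1),\qquad\|a\|_\infty\le L^2/\sqrt n .\tag{A.9}$$

**(2) Balance fixes the direction of $Q^\top a$.** We have $B^\top a=\{\xi(\beta)-y_\beta(\gamma)\}/\sqrt v$. By (2.1) and (A.1), $\|y_\beta(\gamma)_T\|\preceq r$. Write
$$(B_T^\top B_T)^{-1/2}\xi(\beta)_T=\sigma_*u_*,$$
where $\sigma_*\ge0$ and $\|u_*\|=1$. Neither quantity depends on the outcomes or on $\gamma$. Put $\rho=\min(1,\sigma_*/\sqrt v)$. Since $\|Q^\top a\|\le1$, we obtain
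$$|\rho-\sigma_*/\sqrt v|\preceq r,\qquad\|Q^\top a-\rho u_*\|\preceq r .\tag{A.10}$$
Let $d=a-QQ^\top a$. Then $Q^\top d=0$, $\|d\|\le1$, $\|d\|^2=1-\rho^2+o(1)$, and
$$\|d\|_\infty\le\|a\|_\infty+\max_i\|q_i\|\le\sqrt h .$$

**(3) Replacing the fit.** Condition on all outcomes and on $e^*$. The laws $N(\hat\beta,\varpi^2I)$ and $N(\tilde\beta,\varpi^2I)$ are at total variation distance at most $\|\hat\beta-\tilde\beta\|/\varpi$. By Lemma A.3, this is $\preceq s/\sqrt n$ with high probability. We may therefore run Step 2 of the algorithm with $\tilde\beta$ in place of $\hat\beta$.

After this change, $b$ and $\gamma$ are functions of $(W,\Xi)$, where $\Xi$ collects the added noise, the treated outcomes and the randomization. With high probability every noise entry is at most $2\varpi\sqrt{\log p}$ in absolute value, and then $b\in\mathcal B$. On the negligible event that $b\notin\mathcal B$ or $\gamma$ is inadmissible, set $d=0$ and $\rho=0$.

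**(4) The limit.** We have $\|Q^\top e\|=O_p(\sqrt m)$ and $r\sqrt m\le Cs/\sqrt n$. Also $u_*^\top(Q^\top e-W)=o_p(1)$. Thus (A.10) gives
$$a^\top e=\rho\,u_*^\top W+d^\top e+o_p(1).\tag{A.11}$$
By Lemma A.2 and (A.9), the law of $t$ is at distance $o(1)$ from the law of
$$\rho(w,\Xi)\,u_*^\top w+\sqrt{1-\rho(w,\Xi)^2}\,Z,$$
which belongs to $\mathcal M$. This proves the first claim in (a). If the standard error is stable, $\rho$ differs by $o_p(1)$ from the constant $\min(1,\sigma_*/\sqrt{v_*})$. This proves (b).

**(5) The tail bound.** This is the calculation of Proschan and Hunsberger (1995). The event $\rho Z_1+\sqrt{1-\rho^2}Z_2\ge z$ implies one of
$$\{Z_1\le0,\ Z_2\ge z\},\qquad\{Z_2\le0,\ Z_1\ge z\},\qquad\{Z_1,Z_2>0,\ Z_1^2+Z_2^2\ge z^2\}.$$
Their probabilities sum to $\bar\alpha(z)$. The set $\mathcal M$ is weakly compact and invariant under a change of sign. The portmanteau theorem gives the conditional tail bound, and averaging over designs completes (a).

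For $\rho=\min\{1,\max(Z_1,0)/z\}$, the event coincides with the union above up to a null set, and the resulting law has no atom at $z$.

**(6) Attainment.** Take the logistic link with $p=1$, $X_i\equiv1$ and $\beta=1$. With high probability $g(\hat\beta)=\bar Y-\lambda$, where $\bar Y$ is the control mean. Hence
$$\hat Z:=\sqrt{n/V(1)}\,\{g(b)+\lambda-g(1)\}=n^{-1/2}\sum_{i\le n}e_i+o_p(1).$$

Let $U$ be an independent uniform variable, and let $\psi$ be a continuous function into $(0,1]$ that is bounded away from zero. Put equal weights on the first $\lceil n\psi(\hat Z,U)^2\rceil$ controls. These weights have zero imbalance and, for large $n$, satisfy the constraints in (2.3).

By Donsker's theorem, $t$ converges in law to $\mathbb W(\rho^2)/\rho$, where $\mathbb W$ is Brownian motion and $\rho=\psi(\mathbb W(1),U)$. The Brownian bridge is independent of $\mathbb W(1)$, so this limit is $\rho Z_1+\sqrt{1-\rho^2}Z_2$ with $Z_1=\mathbb W(1)$.

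Every joint law of $(\rho,Z_1)$ has a representation $\rho=\psi(Z_1,U)$ with $\psi$ measurable. Such a $\psi$ is a limit in probability of functions of the kind just used. A sufficiently slow diagonal sequence attains the given law while keeping at least $n/\log n$ controls. With (5), this proves (c). ∎

**Proof of Theorem 3.2.** Let $v_t=\operatorname{Var}(\bar Y_t\mid\mathbf X)$. By (A.9)–(A.11),
$$\frac{\hat\tau-\tau}{\sqrt{v+v_t}}=\rho'N-\sqrt{\frac v{v+v_t}}\,d^\top e+o_p(1),$$
where
$$N=\frac{\bar Y_t-\mu_t-\sigma_*u_*^\top W}{\sqrt{v_t+\sigma_*^2}},\qquad\rho'^2=\min\Big(1,\frac{v_t+\sigma_*^2}{v_t+v}\Big),$$
with $0/0=0$. The vector multiplying $e$ has squared norm $1-\rho'^2+o_p(1)$. Lemma A.2 replaces $W$ by $w$ and the term in $e$ by $\sqrt{1-\rho'^2}\,Z$.

Along a subsequence on which $n^2(v_t+\sigma_*^2)\to\infty$, Lindeberg's theorem gives $N\to N(0,1)$. Along one on which this quantity is bounded, $\rho'\to0$ in probability. Every limit law therefore lies in $\mathcal M$. Under stability, $\rho'$ is asymptotically constant and the limit is $N(0,1)$.

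Finally, concavity gives $v_t\le\mu_t(1-\mu_t)/n_t=\hat v_t+O_p(n^{-3/2})$. Hence $\hat v+\hat v_t\ge\{1-o_p(1)\}(v+v_t)$. Both claims follow from the continuity of $\bar\alpha$ and $\Phi$. ∎

**Proof of Lemma 3.1.**

**(1) Restoring balance after a change of pilot.** The convex set
$$\Big\{\sum_i\omega_i\phi_i(b')+y:\ \sum_i\omega_i=0,\ \|\omega\|_\infty\le\frac1n,\ \|y\|_\infty\le\eta\Big\}$$
has support function $\min_xn^{-1}\sum_i|\phi_i(b')^\top u-x|+\eta\|u\|_1$. By Lemma A.1(b), this is at least $c[u]$.

Suppose $\|\gamma\|_\infty\le L/n$. By (A.1), the set scaled by $CL\|b-b'\|$ contains $y_{b'}(\gamma)-y_b(\gamma)$. So there is a vector $\omega$ with zero sum such that
$$n\|\omega\|_\infty\le CL\|b-b'\|,\qquad I_{b'}(\gamma+\omega)\le I_b(\gamma)+CL\|b-b'\|\eta .\tag{A.12}$$

**(2) An interior point.** Take weights proportional to $(dP_1/dP_0)(X_i)$ and summing to one. They lie in $[K^{-2}/n,K^2/n]$. Sub-Gaussian concentration gives $I_\beta\le C\eta$ for them with high probability over the design, and we add this to our design requirements.

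By (A.12), each $b\in\mathcal B$ then has weights $\gamma^\circ(b)$ in $[c/n,C/n]$ that sum to one and satisfy $I_b\le C\eta$. Let $F_b$ be the objective in (2.3). Its minimum is at most $F_b(\gamma^\circ(b))\le C\eta^2$. Hence $I_b(\gamma(b))\le C\eta$, which proves admissibility.

**(3) Continuity.** Put $x=C'L\|b-b'\|$, where $C'$ is a large constant, and note that $x=o(1)$. Apply (A.12) to $(1-x)\gamma(b)+x\gamma^\circ(b)$, and set
$$\gamma'=(1-x)\gamma(b)+x\{\gamma^\circ(b)+\omega/x\}.$$
The vector in braces is feasible, so $\gamma'$ is feasible. Moreover, $\|\gamma'-\gamma(b)\|_\infty\le CLx/n$ and $I_{b'}(\gamma')\le I_b(\gamma(b))+Cx\eta$. With (A.1), this gives
$$F_{b'}(\gamma')\le F_b(\gamma(b))+L^C\|b-b'\|\eta^2 .$$

Exchanging $b$ and $b'$ shows that the two optimal values differ by at most the last term. Strong convexity then yields
$$\frac cL\|\gamma'-\gamma(b')\|^2\le F_{b'}(\gamma')-F_{b'}(\gamma(b'))\preceq\|b-b'\|\eta^2 .$$
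The triangle inequality gives (3.1). Finally, (3.1) and (A.1) imply
$$n\,|v_b(\gamma(b))-v_\beta(\gamma(\beta))|\preceq(r\log p)^{1/2}\le(s/\sqrt n)^{1/4},$$
where we used $\log p\le n^{1/4}$. Since $n\,v_\beta(\gamma(\beta))\ge1/L$, the ratio tends to one. ∎

**Proof of Theorem 3.3(a) and (b).** The elements of $\mathcal B$ supported on $T$ have an $n^{-4}$-net with at most $e^{Ck\log n}$ points. By (3.1), moving $b$ to its nearest net point changes $\sqrt n\,\gamma(b)^\top\varepsilon$ by $o(1)$. Apply Hoeffding's inequality to all pairs of net points. With high probability, uniformly over such $b$ and $b'$,
$$\sqrt n\,|\{\gamma(b)-\gamma(b')\}^\top\varepsilon|\preceq(s\|b-b'\|)^{1/2}+n^{-1/2}.$$

At $(\hat\beta,\tilde\beta)$, the right side is $\preceq s/\sqrt n$. By (A.9) and Lemma 3.1, we may replace $\hat\beta$ by $\tilde\beta$. The weights $\gamma(\tilde\beta)$ are functions of $W$ and have a stable standard error. Step (4) in the proof of Theorem 3.1 now gives (a).

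For (b), use a net of all of $\mathcal B$, which has at most $e^{Cs}$ points. The same argument gives
$$\sup_{b\in\mathcal B}\sqrt n\,|\{\gamma(b)-\gamma(\beta)\}^\top\varepsilon|\preceq(sr\log p)^{1/2}=\{k^3(\log p)^5/n\}^{1/4}.$$
The weights $\gamma(\beta)$ do not depend on the outcomes. Lindeberg's theorem, (A.9) and Lemma 3.1 finish the proof. ∎

**Proof of Theorem 3.3(c).** In this proof, probabilities include the design. We write $\tilde O(x)$ for a quantity whose norm is $\preceq x$ with high probability.

**(1) The design.** Since $\alpha>1/3$, we can choose $\alpha'$ with $1/2-\alpha<\alpha'<(1-\alpha)/4$. Put $\kappa=n^{-\alpha'}$. Then both $\kappa\sqrt n/k$ and $r/\kappa^2$ tend to zero at polynomial rates.

Let $n_t=n$. Let $x_i$ take the values $-1,0,1$, with equal probabilities among controls and with probabilities $0.05,0.05,0.9$ among the treated. Let $Z_i$ be an independent vector of $k-1$ independent random signs. Set
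$$X_i=(x_i,\ \varsigma(x_i)Z_i),\qquad\varsigma(-1)=1,\quad\varsigma(0)=\varsigma(1)=\kappa,\qquad\beta=(1,0,\dots,0).$$
The link is logistic, so $g'=V$. Among controls, the covariance of $\phi_i(\beta)$ is diagonal with entries at least $g'(1)^2/3$. All assumptions hold with $L=\log n$.

We use two bounds repeatedly. Sample second-moment matrices of sub-Gaussian vectors of dimension $O(k)$ are within $\tilde O(r)$ of their means. Second-order Taylor remainders are $\tilde O(r^2)$ by Lemma A.1(a), which applies also to $Z_i$ and $S_i$.

Call $y\in\mathbb R^{k-1}$ *flat* if both $\|y\|$ and $\max_{i\le n}|Z_i^\top y|$ are $\tilde O(r)$. By Hoeffding's inequality, $n^{-1}\sum_lc_lZ_l$ is flat whenever the $c_l$ are bounded and independent of the signs. Every $\tilde O(r^2)$ vector is also flat, because $r\sqrt k\le1$.

**(2) The pilot.** Let $b$ be the pilot (3.2) and put $\delta=b-\beta$. A subscript $Z$ selects the last $k-1$ coordinates. The matrix $J=E_{P_0}[g'(x)SX^\top]$ is diagonal with entries bounded away from zero. Its last $k-1$ entries have a common value $j\to g'(1)/3$. Expanding (3.2) gives
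$$\delta=J^{-1}\frac1n\sum_{i\le n}S_i\varepsilon_i+\tilde O(r^2).\tag{A.13}$$
Thus $\|\delta\|=O_p(\sqrt{k/n})$, and $b\in\mathcal B$ with high probability. The control outcomes are independent of the signs, so $\delta_Z$ is flat.

Let $f$ be bounded, with two bounded derivatives in its second argument. In either group,
$$\frac1n\sum_iZ_if(x_i,X_i^\top b)=\frac1n\sum_iZ_if(x_i,x_i)+E[\varsigma(x)\,\partial_2f(x,x)]\,\delta_Z+\tilde O(r^2),\tag{A.14}$$
and this vector is flat. In particular,
$$\xi(b)_Z=\xi(\beta)_Z+c_1\delta_Z+\tilde O(r^2),\qquad c_1=E_{P_1}[g''(x)\varsigma(x)^2]\to0.05\,g''(-1)>0 .$$

**(3) Exactly balanced weights.** Let $\mathcal A=\{i\le n:x_i\ne-1\}$, $\hat V_i=V(X_i^\top b)$ and $\psi_i=(1,\hat V_ix_i,\hat V_iZ_i)$. Define
$$\hat\Gamma=\frac1n\sum_{i\in\mathcal A}\frac{\psi_i\psi_i^\top}{\hat V_i},\qquad y=\big(1,\ \xi(b)_1,\ \xi(b)_Z/\kappa\big),\qquad\vartheta=(\vartheta_0,\vartheta_1,\vartheta_Z)=\hat\Gamma^{-1}y .$$
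The weights $\gamma_i^c=1\{i\in\mathcal A\}\,\psi_i^\top\vartheta/(n\hat V_i)$ sum to one and have zero imbalance.

We have $\hat\Gamma=\Gamma+\tilde O(r)$. Here $\Gamma$ is block diagonal, with a fixed positive definite $2\times2$ block and the block $m_0I$, where $m_0=\{V(0)+V(1)\}/3$. Define $\vartheta^0=(\vartheta^0_0,\vartheta^0_1,0)$ by
$$\vartheta_0^0=0.45\,V(0),\qquad\vartheta^0_0+\vartheta_1^0V(1)=2.55\,V(1).$$
Then $\Gamma\vartheta^0=(1,\,0.85V(1),\,0)$, while $\xi(b)_1=0.85V(1)+\tilde O(r)$. It follows that
$$\vartheta-\vartheta^0=\Gamma^{-1}(y-\hat\Gamma\vartheta^0)+\tilde O(r^2/\kappa).$$
The vector $(\hat\Gamma\vartheta^0)_Z$ has the form (A.14). Hence the first two entries of $\vartheta-\vartheta^0$ are $\tilde O(r)$, the vector $\kappa\vartheta_Z$ is flat, and
$$\vartheta_Z=\frac{\xi(\beta)_Z+c_1\delta_Z}{m_0\kappa}+\tilde O(r).\tag{A.15}$$

**(4) The program selects almost these weights.** Put $u=(\vartheta_1,\vartheta_Z/\kappa)$ and $\Lambda_i=\vartheta_0+\phi_i(b)^\top u$. Since $r/\kappa^2$ is polynomially small, $\|u\|\le C$ with high probability, and uniformly over controls,
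$$\Lambda_i=\vartheta_0^0+\vartheta_1^0V(x_i)x_i+o_p(1).$$
The limit is positive on $\mathcal A$. Outside $\mathcal A$ it equals $0.9V(0)-2.55V(1)<0$. Thus, with high probability, $n\hat V_i\gamma^c_i=\max(\Lambda_i,0)$ and $\gamma^c$ is feasible for (2.3).

Every feasible $\gamma$ satisfies
$$n\sum_i\hat V_i\gamma^c_i(\gamma_i-\gamma_i^c)\ge\sum_i\Lambda_i(\gamma_i-\gamma^c_i)\ge-\|u\|_1I_b(\gamma).$$
Take $\gamma=\gamma(b)$ and use $F_b(\gamma)\le F_b(\gamma^c)$. This gives
$$(1-\zeta)\sum_i\hat V_i(\gamma_i-\gamma_i^c)^2\le\frac2n\|u\|_1I_b(\gamma)-\zeta I_b(\gamma)^2\le\frac{Ck}{n^2}.\tag{A.16}$$
In particular, $\hat v=O_p(1/n)$.

**(5) The bias.** Let $n\gamma_i^0$ equal $0$, $0.45$ or $2.55$ according as $x_i=-1$, $0$ or $1$. Define the affine map
$$\bar\gamma_i(b')=\gamma_i^0+\frac{1\{i\in\mathcal A\}}{nm_0\kappa}\,Z_i^\top\{\xi(\beta)_Z+c_1(b'-\beta)_Z\},$$
which does not involve the outcomes. By (A.15) and (A.16), $\gamma(b)-\bar\gamma(b)=\tilde O(r/\sqrt n)$.

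Hoeffding's inequality on an $n^{-4}$-net of $\mathcal B$, together with (3.1), gives with high probability
$$|\{\gamma(b')-\bar\gamma(b')\}^\top\varepsilon|\preceq\sqrt k\,\|\gamma(b')-\bar\gamma(b')\|+n^{-1}\qquad\text{for all }b'\in\mathcal B .$$
At $b'=b$, this is $\tilde O(k/n)=o_p(n^{-1/2})$. Also $\bar\gamma(\beta)^\top\varepsilon=O_p(n^{-1/2})$. Step (1) in the proof of Theorem 3.1 and (A.13) therefore give
$$\hat\mu_c-\mu_c=\frac{c_1}{m_0j\kappa}\Big\{\frac1{n^2}\sum_{l\le n}\sum_{i\in\mathcal A}Z_l^\top Z_i\,\varepsilon_l\varepsilon_i+\tilde O(r^3)\Big\}+O_p(n^{-1/2}).$$

The terms with $l=i$ sum to $\{m_0+o_p(1)\}k/n$. The remaining terms have mean zero and total variance $O(k/n^2)$. Hence
$$\sqrt n\,(\hat\mu_c-\mu_c)=\Big\{\frac{c_1}{j}+o_p(1)\Big\}\frac{k}{\kappa\sqrt n}\to+\infty$$
in probability. Since $\hat v=O_p(1/n)$, it follows that $t\to+\infty$ in probability. ∎
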